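# Optimal Dynamic Regret with Zero Realized Fit for Integer Client Selection in Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online client selection is usually done by learning a fractional decision and rounding it afresh in every epoch. For such a scheme, Su et al. state dynamic regret $O((V_\Phi+V_h)T^{1/3}+T^{2/3})$ and averaged dynamic fit $O(T^{2/3})+\Delta$. Here $V_\Phi$ is the path length of the optima, $V_h$ is the variation of the constraints, and $\Delta$ is a rounding term.

We give an algorithm whose integer decisions have **zero fit on every run** after a constant number of epochs. Suppose the inputs are fixed in advance and affine in the selection, and the set of clients is fixed. Then the expected regret is $O(1+V_\Phi+\sqrt{V_h})$, with no dependence on $T$. For arbitrary bounded inputs and changing availability, it is $O(P+\sqrt W+\sqrt{\log T})$, where $P$ is the drift of the optimum and $W$ is the quadratic variation of the constraints. This bound is independent of the numbers of clients and constraints. We prove matching lower bounds in both settings. We also prove that every deterministic learner followed by fresh rounding has regret plus realized fit $\Omega(\sqrt T)$, even when $V_\Phi=V_h=0$.

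**CCS CONCEPTS:** Theory of computation → Online learning algorithms.

**KEYWORDS:** client selection, dynamic regret, online rounding, discrepancy

## 1 INTRODUCTION

In federated learning, a server trains a model with data that stay on client devices. Clients differ in speed, price and usefulness, so the server must keep choosing which ones to rent. It wants low latency while meeting long-term convergence constraints, and it learns the effect of each choice only afterwards.

The FedL framework of Su et al. [1] applies a saddle-point method to a relaxation of this problem and rounds the result. Its main guarantee (Theorem 2 and Corollary 1 of [1]) bounds the dynamic regret and the accumulated violation, called the dynamic fit. Three obstacles stand in the way of a sharp guarantee.

*First*, the fit in [1] is computed after averaging over the rounding, whereas a training job runs once. Independent rounding errors accumulate to order $\sqrt T$ in a single run. *Second*, cancelling these errors requires correlated selections. The constraint is revealed only after the selection, and correlation can amplify the part of it that was not foreseen. *Third*, rounding is biased for nonlinear constraints. The convex constraint $|x_1-\frac12|-\frac14\le0$ is strictly feasible in the relaxation, yet every binary policy has fit $T/4$. So $\Delta$ cannot in general be a constant.

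We address these obstacles with Guarded Tournament Selection (GTS). Our contributions are the following.

- We construct an online sampler with exactly prescribed marginals. It cancels the foreseeable part of the rounding error, while the unforeseen part accumulates no faster than under independent sampling (Lemma 3).
- We prove zero realized fit and regret $O(P+\sqrt W+\sqrt{\log T})$ without convexity (Theorem 1).
- For affine inputs, we obtain regret $O(1+V_\Phi+\sqrt{V_h})$ in the variation measures of [1] (Theorem 2).
- We show that every term of these bounds is necessary (Theorem 3), and that rounding afresh cannot attain them (Theorem 4).

**Roadmap.** Sec. 2 covers earlier work and Sec. 3 sets up the model. Sec. 4 describes GTS, Sec. 5 gives the upper bounds, and Sec. 6 gives the lower bounds. Sec. 7 concludes, and the appendices contain the longer proofs.

## 2 RELATED WORK

**Time-Varying Constraints.** The analysis of FedL follows Chen et al. [2]. For fractional decisions, later algorithms reach regret of order $\sqrt{(1+V_\Phi)T}$ [3, 4, 5]. Those of [4, 5] need no Slater condition and bound violation without cancellation, which we do not claim. Hamoud et al. [6] obtain feasibility in every epoch under slowly changing constraints, again for fractional decisions. Playing the previous optimum to get regret linear in the path length is a known device [7].

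**Integer Decisions.** Lesage-Landry et al. [8] randomize a fractional learner and pay an additive rounding error. Castiglioni et al. [9] allow nonconvex long-term constraints, with bounds of order $\sqrt T$ or larger against a static benchmark. Dependent rounding [10] correlates clients within one epoch. Online apportionment [11] controls cumulative selection counts across epochs.

**Online Discrepancy.** Kulkarni et al. [12] proved that the optimal online prefix discrepancy is $\Theta(\sqrt{\log T})$, and our logarithmic lower bound adapts their block argument. We use the efficient walk of Aden-Ali [13] as a subroutine. The closest result to our sampler is that of Halpern et al. [14], who choose one vector from each arriving set while keeping the sums subgaussian.

Several other ideas are borrowed. Repeated halving comes from [15, 16], and giving each vector a private coordinate comes from [17]. We also use swap rounding [18], alternation within pairs [19], Blackwell's steering rule [20], and Móricz's bisection argument [21].

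**Comparison with Related Work.** In [12, 13, 14], the vectors are seen before the choice is made. Here they are seen afterwards, and the choice must also preserve the expectation of an unknown loss. Rounding the fractional methods [2–6] afresh runs into Theorem 4. To our knowledge, no earlier work determines the optimal dynamic regret under realized long-term feasibility of integer decisions.

## 3 SYSTEM MODEL AND PROBLEM FORMULATION

### 3.1 System Model

**Decisions.** There are $M$ clients. In epoch $t$, the server sees the available set $\mathcal E_t$ and picks $\Phi_t=(x_t,\rho_t)$ from

$$\mathcal X_t=\Big\{x\in\{0,1\}^M:\ \operatorname{supp}x\subseteq\mathcal E_t,\ \sum_kx_k\ge n\Big\}\times[1,\bar\rho].$$

The vector $x_t$ marks the selected clients, and $\rho_t$ controls the number of iterations.

**Inputs.** After the decision, the server learns a latency function $f_t:\mathcal A\to\mathbb R$ and a constraint function $h_t:\mathcal A\to\mathbb R^m$, where $\mathcal A=\bigcup_t\mathcal X_t$. These need not be convex, so $f_t$ may be the latency of the slowest selected client. Inputs are *oblivious* if the sequence $(\mathcal E_t,f_t,h_t)$ is fixed in advance, as it is treated in the rounding analysis of [1]. They are *adaptive* if they may depend on earlier decisions.

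**The Affine Case.** In this case all clients are always available and $n<M$. The functions $f_t,h_t$ are $L$-Lipschitz on $\widetilde{\mathcal X}=\operatorname{conv}\mathcal X_t$ and affine in $x$ for each $\rho$. Let $\widetilde\Phi_t^*$ minimize $f_t$ on $\widetilde{\mathcal X}$ subject to $h_t\le0$, and put

$$V_\Phi=\sum_{t=2}^T\|\widetilde\Phi^*_t-\widetilde\Phi^*_{t-1}\|,\qquad V_h=\sum_{t=2}^T\sup_{\widetilde{\mathcal X}}\|[h_t-h_{t-1}]^+\|.$$

Define $V_u$ like $V_h$ for any other sequence of functions $u_t$. Unmarked norms are Euclidean. FedL's reformulated objective and local convergence constraints are affine in $x$. Its global loss constraint is not, and falls under the general case.

### 3.2 Problem Formulation

The server seeks to

$$\text{minimize }\sum_tf_t(\Phi_t)\quad\text{subject to}\quad\sum_th_t(\Phi_t)\le0,\qquad\Phi_t\in\mathcal X_t.$$

Each rental costs at least $c_{\min}>0$ and is paid from a budget $C$. Training stops before the first epoch that cannot be paid for. The budget is therefore never exceeded, and the last epoch satisfies $T_C\le C/(nc_{\min})$. The analysis of [1] treats $T_C$ as a fixed number. We give bounds both for a fixed horizon and for a random stopping epoch.

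## 4 GUARDED TOURNAMENT SELECTION ALGORITHM

### 4.1 Algorithmic Overview

In each epoch, GTS plans a distribution over integer decisions. A tournament then draws a proposal from this plan. A guard plays the proposal if enough constraint slack has been saved, and otherwise spends a block of epochs rebuilding the slack.

### 4.2 Problem Reformulation

A *lottery* $\pi$ is a finitely supported distribution on decisions. Write $\pi u$ for the mean of a function $u$, and $\operatorname{Var}_\pi u=\pi\|u-\pi u\|^2$.

Fix a deterministic rule $\mathsf S(\mathcal X,f,h)$ that returns a lottery on $\mathcal X$ with $\pi h\le0$. Three choices are of interest:

- (a) a lottery minimizing $\pi f$ subject to $\pi h\le0$;
- (b) the point mass at the integer optimum, when one exists;
- (c) in the affine case, the dependent rounding [10] of the fractional optimum $(\tilde x,\rho)$. This keeps $\rho$, has mean $\tilde x$, and selects $\lfloor\sum_k\tilde x_k\rfloor$ or $\lceil\sum_k\tilde x_k\rceil$ clients.

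The *benchmark* and the *plan* are

$$\pi_t^*=\mathsf S(\mathcal X_t,f_t,h_t),\qquad\pi_t=\mathsf S(\mathcal X_t,f_{t-1},h_{t-1}).$$

Under each of (a)–(c), the benchmark's loss is at most that of the integer optimum used in [1]. We measure change by

$$P_T=\sum_{t=2}^T\max\{|\pi_tf_t-\pi_t^*f_t|,\ \|\pi_th_t-\pi_t^*h_t\|\},\qquad W_T=\sum_{t=2}^T\operatorname{Var}_{\pi_t}(h_t-h_{t-1}).$$

Define $W_T^f$ like $W_T$, with $f$ in place of $h$. Under (c) we have $\pi_t=\pi^*_{t-1}$, so $P_T\le LV_\Phi$. A change of availability alone adds nothing to $P_T$ or $W_T$.

### 4.3 Online Learning Algorithm

The only parameter is the margin $\gamma$ of Assumption 2 below. Put $\ell_k=2^k\lceil16/\gamma^2\rceil$ and $H_t=\sum_{s\le t}h_s(\Phi_s)$.

**Algorithm 1: GTS.** Play any decision in epoch 1 and set $k=0$. For $t=2,3,\dots$:

1. Compute $\pi_t$ and obtain a proposal $X_t$ from Algorithm 2.
2. If no block is open and $\max_iH^i_{t-1}>-2/\gamma$, open block $k$, covering epochs $t,\dots,t+\ell_k-1$. On opening it, set $Q=0\in\mathbb R^m$ and increase $k$ by one.
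3. If a block is open, play $\Phi_t\in\arg\min_{\Phi\in\mathcal X_t}\langle Q,h_{t-1}(\Phi)\rangle$, and then set $Q\leftarrow[Q+h_t(\Phi_t)+\gamma\mathbf 1]^+$.
4. Otherwise play $\Phi_t=X_t$.

Step 1 runs during blocks too. The guard therefore never affects the tournament's input.

### 4.4 Online Rounding Algorithm

Each level $j\ge1$ has a *referee*, which has its own independent randomness and keeps its state across epochs.

**Algorithm 2: Tournament rounding in epoch $t$.**

1. Put $J_t=\lceil2\log_2t\rceil$ and draw a pool of $2^{J_t}$ independent samples from $\pi_t$.
2. For $j=J_t,\dots,1$, split the pool into consecutive pairs. Referee $j$ replaces each pair by one decision.
3. Return the remaining decision $X_t$.

**Gaussian Referee.** We use the following result.

*Fact (Aden-Ali [13, Theorem 1]).* There is an online algorithm that assigns signs $\varepsilon_i\in\{\pm1\}$ to any fixed sequence $w_i$ in the Euclidean unit ball, such that each prefix sum $\sum_{i\le k}\varepsilon_iw_i$ is a sum of three, possibly dependent, standard Gaussian vectors.

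Let $\hat u_t=(f_{t-1},h_{t-1})/\sqrt2$. Suppose the referee's $i$th pair, counted over all epochs, is $(\Phi,\Phi')$ and arrives in epoch $t$. The referee gives the algorithm above the vector

$$w_i=(v_i,e_i)/\sqrt2,\qquad v_i=\tfrac12\big(\hat u_t(\Phi)-\hat u_t(\Phi')\big),$$

where $e_i$ is a new unit coordinate vector. It keeps $\Phi$ if $\varepsilon_i=1$ and $\Phi'$ otherwise. The walk in [13] starts with independent coordinates and touches only the support of $w_i$. New coordinates can thus be sampled when needed, at a total cost of $O(m)$ per pair.

**Swap Referee.** This referee is for the affine case with rule (c). Given client sets $S,S'$, it keeps $S\cap S'$ and matches the members of $S\setminus S'$ with those of $S'\setminus S$ in increasing order. If the sizes differ, the one leftover client is matched with a dummy.

The referee then keeps one member of each matched pair $\{k,l\}$. On its first, third, fifth, … encounter with $\{k,l\}$, it uses a new fair coin. On each even encounter it makes the opposite choice to the preceding one. The output has size between $|S|$ and $|S'|$, so it is admissible.

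Epoch $t$ needs $O(t^2)$ samples and pairs, and at most two one-shot optimizations. In the affine case these are linear programs for each fixed $\rho$. In general we assume a solver for them.

## 5 THEORETICAL ANALYSIS

We first analyze the guard (Lemma 1), then the rounding (Lemmas 2–4), and then combine them. Dynamic regret and *realized* fit are

$$Reg_t=\sum_{s\le t}\big(f_s(\Phi_s)-\pi_s^*f_s\big),\qquad Fit_t=\|[H_t]^+\|.$$

The fit of [1] is $\|[\mathbb EH_t]^+\|$, which is at most $\mathbb E\,Fit_t$.

**Assumption 1.** We have $0\le f_t\le1$ and $\|h_t\|\le1$, and the minima in Sec. 4 are attained.

**Assumption 2.** For each $t\ge2$, some lottery $\pi$ on $\mathcal X_t$ has $\pi h_{t-1}\le-\xi\mathbf 1$. Moreover $0<\gamma\le\xi-\widehat V$, where $\widehat V=\sup_t\sup_{\mathcal A}\|[h_t-h_{t-1}]^+\|$.

In the affine case these follow, after normalization, from Assumptions 1 and 2 of [1]. For nonlinear constraints, we need a strictly feasible lottery rather than a strictly feasible fractional point. The example in Sec. 1 shows that such a point does not suffice for any algorithm.

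**Lemma 1.** For any inputs satisfying the assumptions and any proposals, $Fit_t\le10/\gamma$ for all $t$, and $Fit_t=0$ for $t\ge18/\gamma^2$. Also, for $t\le T$,

$$Reg_t\le\sum_{s=2}^t\big(f_s(X_s)-\pi_s^*f_s\big)+\frac{18}{\gamma^2}+\frac{16B_T}{\gamma},$$

where $B_T$ is the maximum of $[\sum_{s\in I}h^i_s(X_s)]^+$ over coordinates $i$ and intervals $I\subseteq[2,T]$.

*Proof.* Deferred to Appendix A. □

Lemma 1 holds for arbitrary decision sets. Apply it on $\widetilde{\mathcal X}$ with $X_t=\widetilde\Phi^*_{t-1}$, so that $B_T\le V_h$. This gives zero fit and regret $O(1+V_\Phi+V_h)$ for the relaxed convex problem of [1], under the assumptions made there. The main work is to handle integer decisions, for which we must control

$$D_T(u)=\max_{t\le T}\Big\|\sum_{s=2}^t\big(u_s(X_s)-\pi_su_s\big)\Big\|_\infty .$$

**Lemma 2.** Fix vectors $v_i$ in the unit ball. The Gaussian referee's signs have mean zero. For all $k$, all $p\ge2$, and all fixed vectors $\theta$ and $a$,

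$$\Big\|\sum_{i\le k}\varepsilon_i(\langle\theta,v_i\rangle+a_i)\Big\|_{L^p}\le5\sqrt p\,\|(\theta,a)\|.\tag{1}$$

For any fixed finite sequence of vectors $z_i$, which the referee need not know,

$$\mathbb E\max_k\Big\|\sum_{i\le k}\varepsilon_iz_i\Big\|^2\le64^2\sum_i\|z_i\|^2.\tag{2}$$

**Lemma 3.** Fix lotteries $\pi_t$ and functions $\hat u_t,u_t$ with values in the unit ball of $\mathbb R^d$. Run Algorithm 2 with Gaussian referees that use $\hat u_t$. Then $X_t$ has law $\pi_t$, and

$$\mathbb ED_T(u)\le2+40\sqrt{\log_2(2T)}+220\Big(\sum_{t=2}^T\operatorname{Var}_{\pi_t}(u_t-\hat u_t)\Big)^{1/2}.$$

*Proof of Lemmas 2 and 3.* Deferred to Appendix B. □

**Lemma 4.** Consider the oblivious affine case with rule (c) and swap referees. Fix functions $u_t$ that are affine in $x$, $L$-Lipschitz, and valued in the unit ball of $\mathbb R^d$. Then $\mathbb Eu_t(X_t)=\pi_tu_t$, and

$$\mathbb ED_T(u)\le2+4M^2+16M\sqrt{d(1+V_u+LV_\Phi)}.$$

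*Proof.* Deferred to Appendix C. □

In the next two theorems, $O(\cdot)$ hides only absolute constants.

**Theorem 1.** Under Assumptions 1 and 2, GTS has $Fit_t\le10/\gamma$ for all $t$ and $Fit_t=0$ for all $t\ge18/\gamma^2$, on every run.

(i) With Gaussian referees and oblivious inputs, for every $T$,

$$\mathbb E\,Reg_T=O\left(\frac{P_T+\sqrt{W_T}+\sqrt{\log2T}}{\gamma}+\frac1{\gamma^2}\right).$$

(ii) The same bound holds for $\mathbb E\max_{t\le T}Reg_t$, with $W_T+W_T^f$ in place of $W_T$. In particular, it holds at a random stopping epoch $T_C\le T$.

(iii) If each $X_t$ is instead a fresh draw from $\pi_t$, then for adaptive inputs,

$$\mathbb E\max_{t\le T}Reg_t=O\big((\mathbb EP_T+\sqrt T)/\gamma+\gamma^{-2}\big).$$

*Proof.* The fit claims are in Lemma 1. Since $\pi_t^*h_t\le0$, we have $B_T\le P_T+2D_T(h)$. As $\gamma\le1$, Lemma 1 gives, for $t\le T$,

$$Reg_t\le\sum_{s=2}^t\big(f_s(X_s)-\pi_sf_s\big)+\frac{17P_T+32D_T(h)}\gamma+\frac{18}{\gamma^2}.\tag{3}$$

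For (i), the sum in (3) has mean zero, and we bound $D_T(h)$ by Lemma 3 with $u_t=(f_{t-1},h_t)/\sqrt2$. For (ii), the sum is at most $D_T(f)$, and we use $u_t=(f_t,h_t)/\sqrt2$. For (iii), the rounding errors are martingale differences with second moment at most one. Doob's inequality then bounds $\mathbb ED_T(f)$ and $\mathbb ED_T(h)$ by $2\sqrt T$. □

**Theorem 2.** Consider the oblivious affine case under Assumptions 1 and 2. With rule (c) and swap referees, GTS has the fit guarantee of Theorem 1, and for every $T$,

$$\mathbb E\,Reg_T=O\left(\frac{LV_\Phi+M\sqrt{mV_h}+mM^2}{\gamma}+\frac1{\gamma^2}\right).$$

The bound holds for $\mathbb E\max_{t\le T}Reg_t$ after adding $O(M\sqrt{V_f}/\gamma)$.

*Proof.* Insert $P_T\le LV_\Phi$ and Lemma 4 with $u=h$ into (3), and use $M\sqrt{mLV_\Phi}\le LV_\Phi+mM^2$. For the last claim, also apply Lemma 4 with $u=f$. □

For comparison, the regret bound in Theorem 2 of [1] is at least of order $\sqrt{(1+V_\Phi)T}$ for every choice of step sizes. Since $V_\Phi,V_h,V_f=O(T)$, our bound is never of larger order for fixed $M,m,L,\bar\rho,\gamma$. When $V_\Phi=O(1)$ and $V_h=T^{2/3}$, the bound of [1] quoted in the abstract is linear, while ours is $O(T^{1/3})$.

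## 6 PERFORMANCE LIMITS

The lower bounds also apply to algorithms that tolerate some violation. Put

$$\Lambda_T=\gamma\,\mathbb E\,Reg_T+\mathbb E\max_{t\le T}Fit_t.$$

Fix $\gamma\in(0,1/8]$. All instances below have $n=1$, $m\le4$, linear functions and benchmark (a). They satisfy Assumptions 1 and 2 with $\xi=2\gamma$.

**Theorem 3.** There is an absolute constant $c>0$ such that the following hold for every randomized online algorithm and every $T\ge T_0(\gamma)$.

(i) For $0\le P\le\gamma T$ and $0\le W\le\gamma^2T$, some oblivious instance has $P_T\le P$, $W_T\le W$ and

$$\Lambda_T\ge c\big(P+\sqrt W+\sqrt{\log T}\big).$$

(ii) For $1\le v,v'\le\gamma T$, some oblivious affine instance with three clients has $V_\Phi\le v$, $V_h\le v'$ and

$$\Lambda_T\ge c\big(\gamma v+\sqrt{\gamma v'}\big).$$

*Proof.* Deferred to Appendix D. □

Call an algorithm *memoryless* if it computes a lottery deterministically from the inputs seen so far and samples from it with fresh randomness. This class contains FedL, every deterministic fractional learner followed by fresh rounding, and every deterministic integer algorithm.

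**Theorem 4.** For every memoryless algorithm and every $T$, some oblivious affine instance with three clients has $V_\Phi=V_h=P_T=W_T=0$ and

$$32\gamma\,\mathbb E\,Reg_T+\mathbb E\,Fit_T\ge\gamma\sqrt{2T}.$$

For an arbitrary algorithm, the same holds on some adaptive instance.

*Proof.* Deferred to Appendix E. □

Table 1 collects the resulting rates. The last row combines Theorem 1(iii), Theorem 3(i) and Theorem 4.

**Table 1: Minimax value of $\Lambda_T$ for fixed $\gamma$, in the ranges of Theorem 3**

| Inputs | Minimax rate | Attained with zero fit by |
|---|---|---|
| Oblivious, affine, fixed $M\ge3$ and $m\ge2$ | $\Theta(V_\Phi+\sqrt{V_h})$ | Theorem 2 |
| Oblivious, general | $\Theta(P+\sqrt W+\sqrt{\log T})$ | Theorem 1(i) |
| Adaptive, general | $\Theta(P+\sqrt T)$ | Theorem 1(iii) |

## 7 CONCLUSION

Correlating selections across epochs removes the polynomial dependence on the horizon from the guarantee of [1], and a simple guard makes the fit zero on every run. The resulting regret rates are optimal. Rates below $\sqrt T$ need oblivious inputs, and Theorem 4 shows that this restriction cannot simply be dropped. Our results are theoretical. Experiments on real training tasks, and fast solvers for nonlinear one-shot problems, remain for future work.

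## Appendix A

**Proof of Lemma 1.**

*One block.* The assumptions imply $\gamma\sqrt m\le1$, so $\|h_t+\gamma\mathbf 1\|\le2$. Since $Q\ge0$, averaging over the lottery of Assumption 2 shows that step 3 achieves $\langle Q,h_{t-1}(\Phi_t)\rangle\le-\xi\|Q\|_1$. As $h_t\le h_{t-1}+\widehat V\mathbf 1$, we get

$$\langle Q,h_t(\Phi_t)+\gamma\mathbf 1\rangle\le0.$$

Each update therefore increases $\|Q\|^2$ by at most 4. After $s$ steps of a block, $\|Q_s\|\le2\sqrt s$.

By induction, the sum of the constraint vectors over these $s$ steps is at most $Q_s-\gamma s\mathbf 1$. Each coordinate of the sum is thus at most $2\sqrt s-\gamma s$. This is at most $1/\gamma$ for every $s$, and at most $-\gamma\ell_k/2$ for $s=\ell_k\ge16/\gamma^2$.

*Fit.* Block 0 opens in epoch 2. Until it ends, $Fit_t\le1+2\sqrt{\ell_0}\le10/\gamma$. At its end, every coordinate of $H$ is at most $1-8/\gamma\le-1/\gamma$.

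The bound $H\le-\gamma^{-1}\mathbf 1$ also holds after each epoch in which a proposal is played, because such an epoch starts from $H\le-2\gamma^{-1}\mathbf 1$. A later block that starts from $H\le-\gamma^{-1}\mathbf 1$ keeps $H\le0$ throughout and restores the bound at its end. Hence $H_t\le0$ for all $t\ge1+\ell_0$, and $1+\ell_0\le18/\gamma^2$.

*Regret.* After block $k$, every coordinate of $H$ is at most $1-\gamma\ell_k/2$. Suppose block $k+1$ opens by epoch $T$. The proposals between the two blocks then raised some coordinate above $-2/\gamma$, so

$$B_T\ge\gamma\ell_k/2-3/\gamma\ge\gamma\ell_k/4.$$

Blocks $0,\dots,k+1$ therefore have total length at most $4\ell_k\le16B_T/\gamma$. Allowing for epoch 1 and for the case of a single block, at most $18/\gamma^2+16B_T/\gamma$ epochs up to $T$ do not play a proposal. Each adds at most one to the regret bound. □

## Appendix B

**Proof of Lemma 2.** By the Fact, the sum in (1) is a sum of three centered Gaussian variables, each with standard deviation $\sqrt2\|(\theta,a)\|$. Taking $\theta=0$ and $a=e_i$ gives $\mathbb E\varepsilon_i=0$. A standard Gaussian has $L^p$ norm at most $\sqrt p$, so the triangle inequality gives (1).

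Next we show, by induction on the length of an interval $I$, that

$$\Big\|\max_k\Big|\sum_{i\in I,\,i\le k}\varepsilon_ia_i\Big|\Big\|_{L^4}\le64\,\alpha,\qquad\text{where }\alpha^2=\sum_{i\in I}a_i^2.$$

The empty interval is trivial. Otherwise choose $r\in I$ such that the parts of $I$ strictly before and strictly after $r$ each carry at most $\alpha^2/2$. Let $Z_1,Z_2$ be the corresponding maxima for these two parts. The maximum for $I$ is at most

$$\Big|\sum_{i\in I,\,i\le r}\varepsilon_ia_i\Big|+\max(Z_1,Z_2).$$

By (1), the first term has $L^4$ norm at most $10\alpha$. By induction, the second has $L^4$ norm at most $(\mathbb EZ_1^4+\mathbb EZ_2^4)^{1/4}\le2^{-1/4}\cdot64\alpha$. Since $10+2^{-1/4}\cdot64<64$, the claim follows. Applying it to each coordinate of the $z_i$ and summing the second moments gives (2). □

**Proof of Lemma 3.** For $j\le J_t$, let $\nu_{t,j}$ be the empirical distribution of the pool of size $2^j$ in epoch $t$. Thus $\nu_{t,0}$ is the point mass at $X_t$.

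Let $\mathcal G_j$ be generated by all initial pools up to epoch $T$ and by the randomness of all referees above level $j$. Given $\mathcal G_j$, the entire input of referee $j$ is fixed, and that referee's own randomness is independent of $\mathcal G_j$. Lemma 2 therefore applies conditionally on $\mathcal G_j$.

For every function $\varphi$,

$$\nu_{t,j-1}\varphi-\nu_{t,j}\varphi=2^{-j}\sum_i\varepsilon_i\big(\varphi(\Phi_i)-\varphi(\Phi_i')\big),\tag{4}$$

where $(\Phi_i,\Phi_i')$ ranges over the pairs of referee $j$ in epoch $t$. The right side has conditional mean zero. Hence $\mathbb E\nu_{t,j}=\pi_t$ for all $j\le J_t$, and $X_t$ has law $\pi_t$.

Put $r_t=u_t-\hat u_t-\pi_t(u_t-\hat u_t)$. Constants cancel in (4), so

$$u_t(X_t)-\pi_tu_t=(\nu_{t,J_t}-\pi_t)u_t+\sum_{j=1}^{J_t}(\nu_{t,j-1}-\nu_{t,j})\hat u_t+\sum_{j=1}^{J_t}(\nu_{t,j-1}-\nu_{t,j})r_t.$$

We bound the expected maximal prefix sum of each of the three terms.

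*Initial pools.* These terms are independent and centered, with second moments at most $t^{-2}$. Since $\sum_{t\ge2}t^{-2}<1$, Doob's inequality bounds their contribution by 2.

*Foreseen part.* Fix $j$. Let $S_t=\sum_i\varepsilon_iv_i$, summed over the pairs of referee $j$ up to epoch $t$. By (4), the level contributes $2^{1-j}S_t$.

For each coordinate $l$, put $\sigma_l^2=\sum_iv_{i,l}^2$, summed up to epoch $T$. Then $\sum_l\sigma_l^2\le T2^j$. Apply (1) once with $(\theta,a)=(e_l,0)$, and once with $\theta=0$ and $a_i=v_{i,l}$. The conditional $L^p$ norm of $S_{t,l}$ is then at most $5\sqrt p\min(1,\sigma_l)$. For $p\ge2$, this gives

$$\mathbb E\Big[\max_{t\le T}\|S_t\|_\infty^p\,\Big|\,\mathcal G_j\Big]\le(5\sqrt p)^p\,T\sum_l\sigma_l^2\le(5\sqrt p)^p\,T^22^j.$$

Take $p=j+2\log_2(2T)$, so that $\mathbb E\max_t\|S_t\|_\infty\le10\sqrt p$. By Jensen's inequality and $\sum_jj2^{-j}=2$, all levels together contribute at most

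$$20\sum_{j\ge1}2^{-j}\sqrt{j+2\log_2(2T)}\le40\sqrt{\log_2(2T)}.$$

*Unforeseen part.* Fix $j$ and apply (2) with $z_i=2^{-j}(r_t(\Phi_i)-r_t(\Phi_i'))$, where $t$ is the epoch of pair $i$. These vectors are $\mathcal G_j$-measurable, and

$$\sum_i\|z_i\|^2\le2^{1-j}\sum_{t\le T:\,J_t\ge j}\nu_{t,j}\|r_t\|^2.$$

The expectation of the right side is at most $2^{1-j}W$, where $W=\sum_t\operatorname{Var}_{\pi_t}(u_t-\hat u_t)$. All levels together contribute at most $64\sqrt W\sum_{j\ge1}2^{(1-j)/2}\le220\sqrt W$. □

## Appendix C

**Proof of Lemma 4.** We keep $\nu_{t,j}$ and $\mathcal G_j$ from Appendix B. All pool members in epoch $t$ share the last coordinate of $\widetilde\Phi^*_{t-1}$, which we call $\tilde\rho_t$. The coefficient of $x_k$ in $u_t(\cdot,\tilde\rho_t)$ is

$$A_{t,k}=u_t(\mathbf 1,\tilde\rho_t)-u_t(\mathbf 1-e_k,\tilde\rho_t),$$

so $\|A_{t,k}\|\le2$. The dummy has coefficient zero.

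Put $U=1+V_u+LV_\Phi$. For fixed $x$ and $i$, the sequence $u_t^i(x,\tilde\rho_t)$ lies in $[-1,1]$, and its upward moves total at most $V_u+LV_\Phi$. Its total variation is therefore at most $2U$. It follows that

$$\sum_{t=3}^T\|A_{t,k}-A_{t-1,k}\|\le4dU.\tag{5}$$

For an encounter with the client pair $\{k,l\}$, $k<l$, let $\varepsilon=1$ if $k$ is kept and $\varepsilon=-1$ otherwise. Since $u_t$ is affine in $x$,

$$(\nu_{t,j-1}-\nu_{t,j})u_t=2^{-j}\sum\varepsilon\,(A_{t,k}-A_{t,l}),$$

summed over the encounters of referee $j$ in epoch $t$. Given $\mathcal G_j$, the encounters are fixed and each sign is fair. This proves $\mathbb Eu_t(X_t)=\pi_tu_t$.

Now group each odd encounter of a client pair with the next encounter of the same pair. At any time, at most $\binom{M+1}2\le M^2$ encounters still await their partners. Together they contribute norm at most $4M^2$.

A completed group in epochs $s\le s'$ contributes $\varepsilon z$, where

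$$z=(A_{s,k}-A_{s,l})-(A_{s',k}-A_{s',l}),\qquad\|z\|\le8.$$

For one client pair, the intervals $[s,s']$ have disjoint interiors, so (5) gives $\sum\|z\|\le8dU$. Over all client pairs, $\sum\|z\|^2\le64dUM^2$.

Given $\mathcal G_j$, different groups have independent fair signs. Order the groups by completion time. Doob's inequality bounds their expected maximal prefix sum by $16M\sqrt{dU}$. Summing over levels with weights $2^{-j}$, and adding 2 for the initial pools, proves the lemma. □

## Appendix D

**Proof of Theorem 3.** We give a random oblivious instance for each term. Every realization obeys the stated variation limits, so averaging yields a fixed instance. Choosing the instance for the largest term then proves each part.

Take $\bar\rho=1$. In each epoch, a special client 0 and two ordinary clients are available, with indicators $x_0,x_1,x_2$. Unless stated otherwise,

$$f_t=(x_1+x_2+2x_0)/4.$$

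Call an epoch *plain* if the selection is a single ordinary client, and let $N$ count the other epochs. Plain selections cost $1/4$ and all others cost at least $1/2$. In the first three instances the benchmark costs $1/4$, so

$$\Lambda_T\ge\tfrac\gamma4\,\mathbb EN+\mathbb E\max_{t\le T}Fit_t.\tag{6}$$

We use Khintchine's inequality: a sum of $K$ independent fair signs has expected absolute value at least $\sqrt{K/2}$.

*The term $P$.* Let $K=\lceil P/\gamma\rceil$. Draw $\kappa_1,\dots,\kappa_K$ independently and uniformly from $\{1,2\}$, and keep $\kappa_t$ constant afterwards. Put

$$h_t=\gamma x_{\kappa_t}-2\gamma x_0.$$

The benchmark selects the ordinary client other than $\kappa_t$. So $W_T=0$ and $P_T\le\gamma(K-1)\le P$.

Up to epoch $K$, a plain epoch adds $\gamma/2$ to $H$ in conditional expectation. Any other epoch adds at least $-2\gamma$. Hence $\mathbb E\,Fit_K\ge\gamma K/2-\frac52\gamma\,\mathbb EN$, and (6) gives $10\Lambda_T\ge P/2$.

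*The terms $\sqrt W$ and $\sqrt{v'}$.* Let $K=\lceil W/\gamma^2\rceil$. Draw $a_1,\dots,a_K$ independently and uniformly from $\{\pm\gamma/3\}$, and keep $a_t$ constant afterwards. Put

$$h_t=a_t(x_1-x_2)(1,-1)-2\gamma x_0(1,1).$$

Then $\|h_t-h_{t-1}\|\le\gamma$, and the benchmark is always uniform on the two ordinary clients. Thus $P_T=V_\Phi=0$, $W_T\le\gamma^2(K-1)\le W$, and $V_h\le\gamma(K-1)$.

Let $s_t=x_{t,1}-x_{t,2}$ in plain epochs and $s_t=1$ otherwise. For $t\le K$, the products $a_ts_t$ are independent and uniform on $\{\pm\gamma/3\}$. Also

$$Fit_K\ge\Big|\sum_{t\le K}a_ts_t\Big|-3\gamma N.$$

By (6), $12\Lambda_T\ge\frac\gamma3\sqrt{K/2}\ge\sqrt{W/18}$. Taking $W=\gamma v'$ gives the second term of part (ii).

*The term $\sqrt{\log T}$.* Let $k=\lfloor\frac12\log_2T\rfloor$. For sign strings $\sigma$ of length less than $k$, define vectors in $\mathbb R^2$ recursively. Put $z(\emptyset)=0$, let $v(\sigma)$ be a unit vector perpendicular to $z(\sigma)$, and put $z(\sigma\pm)=z(\sigma)\pm v(\sigma)$. Every string of length $k$ then has $\|z(\sigma)\|=\sqrt k$.

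For each string $\sigma$ of length less than $k$, create two ordinary clients carrying the vectors $\pm v(\sigma)$. Let $y$ be the sum of the vectors of the selected ordinary clients, and put

$$h=\tfrac12(y,-y)-2\gamma x_0\mathbf 1\in\mathbb R^4.$$

The loss charges $1/4$ per ordinary client and $1/2$ for client 0, as before. Both functions are constant in time, so $P_T=W_T=0$.

Divide time into $\lfloor T/k\rfloor$ segments of length $k$, and draw an independent uniform string $\sigma\in\{\pm\}^k$ for each. At step $i$ of a segment, offer client 0 and the two clients of $\sigma_1\cdots\sigma_{i-1}$. In leftover epochs, offer client 0 and the clients of the empty string.

Let $s_i$ be the sign of the selected client if the epoch is plain, and $+$ otherwise. Call a segment *matched* if $s=\sigma$. Each $\sigma_i$ is independent of the history up to and including the choice of $s_i$. So the number of matched segments is binomial with parameters $\lfloor T/k\rfloor$ and $2^{-k}\ge T^{-1/2}$. For $T\ge T_0(\gamma)$, it is at least $\sqrt k/\gamma$ with probability at least $1/2$.

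On this event, either $N\ge\sqrt k/\gamma$, or some matched segment is entirely plain. In the second case, the cumulative sum of $y$ moves a distance $\sqrt k$ across that segment. At one end of the segment, some coordinate of this sum has absolute value at least $\sqrt{k/8}$. In both cases,

$$\max_tFit_t+2\gamma N\ge\sqrt k/6.$$

By (6), $8\Lambda_T\ge\sqrt k/12$.

*The term $v$.* Let $K=\lceil v/\sqrt2\rceil$ and draw $\kappa_t$ as in the first instance. Put

$$h_t=-2\gamma x_0,\qquad f_t=(x_1+x_2+2x_0+x_{\kappa_t})/5.$$

Then $V_h=0$ and $V_\Phi\le\sqrt2(K-1)\le v$. The benchmark costs $1/5$, which is the least possible loss. In each of the first $K$ epochs, every selection has expected loss at least $3/10$. Hence $\Lambda_T\ge\gamma K/10$. □

## Appendix E

**Proof of Theorem 4.** Use clients $0,1,2$, with plain epochs and $N$ as in Appendix D. Put

$$h=2\gamma\big((x_1-x_2)(1,-1)-x_0(1,1)\big),\qquad f_t=\frac{x_1+x_2+2x_0+b_t(x_1-x_2)}4,$$

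where $b_t\in\{\pm\frac12\}$. A feasible fractional point has $|x_1-x_2|\le x_0$, and therefore $4f_t\ge1+x_0/2$. The unique optimum is thus $x_0=0$, $x_1=x_2=\frac12$, whatever $b_t$ is. All four variation measures vanish.

Let $s_t=x_{t,1}-x_{t,2}$ in plain epochs and $s_t=0$ otherwise. Let $\mu_t$ be the conditional mean of $s_t$ given the earlier selections, and choose $b_t$ so that $b_t\mu_t=|\mu_t|/2$. In general this defines an adaptive instance. For a memoryless algorithm, $\mu_t$ and $b_t$ are deterministic by induction on $t$, so the instance is oblivious.

A plain epoch has regret $b_ts_t/4$, and any other epoch has regret at least $1/4$. Hence

$$8\,\mathbb E\,Reg_T\ge2\,\mathbb EN+\mathbb E\sum_t|\mu_t|.\tag{7}$$

The conditional law of $s_t$ is within total variation distance $\Pr(s_t=0\mid\text{past})+|\mu_t|/2$ of a fair sign. Coupling one epoch at a time, we obtain independent fair signs $\sigma_t$ with

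$$\mathbb E\sum_t|s_t-\sigma_t|\le2\,\mathbb EN+\mathbb E\sum_t|\mu_t|.$$

Khintchine's inequality and (7) now give $\mathbb E|\sum_ts_t|\ge\sqrt{T/2}-8\,\mathbb E\,Reg_T$. Finally, $Fit_T\ge2\gamma(|\sum_ts_t|-2N)$. Applying (7) once more,

$$\mathbb E\,Fit_T\ge2\gamma\big(\sqrt{T/2}-16\,\mathbb E\,Reg_T\big),$$

which is the claim. □
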